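# Multi-Agent Private Estimation with a Colluding Majority: Optimal Accuracy and Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private estimation from vertically partitioned data has mainly been studied at two extremes: an honest majority of agents can emulate a trusted curator, or each agent must resist all the others. This work treats every collusion structure in between, on any network and without cryptographic assumptions. We show that the cost of $\varepsilon$-differential privacy is governed by one integer $\nu$, the largest number of pairwise disjoint sets that may be the honest set. For $M$ fully connected agents of which $t$ collude, $\nu=\lfloor M/(M-t)\rfloor$.

The best correlation with the product of the agents' bits is $\Theta(\varepsilon^{\nu})$. This determines the sample complexity of every simple testing problem for protocols that process records one at a time. For arbitrary interactive protocols, estimating the mean of the product to error $\alpha$ takes between $\Omega(\alpha^{-2}\varepsilon^{-(2\nu-2)})$ and $\mathcal O(\alpha^{-2}\varepsilon^{-(2\nu-1)})$ records. The lower bound is attained whenever $M-t$ divides $M$. Our protocols replace independent noise by a secret hard-core configuration, which the agents sample through a product of local importance ratios.

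## 1 Introduction

In vertical federated learning, $M$ agents hold different attributes of the same individuals. A basic task is to estimate the mean of a product of local quantities. Correlations, marginals and importance-weighted rewards have this form, and every statistic on a finite alphabet is a linear combination of such products. We require differential privacy against computationally unbounded coalitions.

If fewer than half of the agents collude, secure computation emulates a trusted curator [1, 2]. If all but one may collude, the cost is severe. With one bit per agent, randomized response is then optimal [3], and its correlation with the product of the bits is $\lambda^M$, where $\lambda=\tanh(\varepsilon/2)$.

Now suppose that $h$ agents are honest, with $2\le h\le M/2$. The usual method divides the noise into independent shares and aggregates them securely [4, 5]. It gives correlation $\lambda^{M/h}$. Partitioning the agents into groups of size $h$ only rules out correlation above $\lambda^{\lfloor M/h\rfloor}$. For five agents of which three collude, these orders are $\varepsilon^{5/2}$ and $\varepsilon^2$. For general collusion structures, the two exponents can be arbitrarily far apart. This raises our first question.

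- *Q1: What is the optimal accuracy against a given collusion structure? Can correlated noise beat independent shares without an honest majority?*

The obstacle is that general secure computation is unavailable for generating such noise. A statistical problem also involves many records, which an interactive protocol may process jointly. This leads to a second question.

- *Q2: How does the sample complexity of private testing and estimation depend on who may collude?*

We answer Q1 up to factors independent of $\varepsilon$, and we do the same for Q2 when records are processed one at a time. For unrestricted protocols, our bounds match for a large class of structures and differ by a factor $1/\varepsilon$ for the rest.

### 1.1 Our Contributions

Our noise sampler parallels an idea in the decentralized off-policy TD algorithm of Chen, Zhou and Chen [6]. When a global importance ratio is a product of local ratios, a network can change measure while each agent evaluates only its own factor. They apply this to the agents' actions, and we apply it to the privacy noise. Our protocols have three components.

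- **A change of measure for the noise.** The behavior distribution consists of fair coins. The target distribution is a hard-core model on the possible honest sets. Their ratio factors over the agents, and no coalition learns the coin of an honest set that it lies outside of.
- **A masked product.** In [6], the product is computed as a sum of logarithms. For signs this is a sum modulo two, which can be masked against any number of colluders.
- **One release per batch.** The agents accumulate private corrections over all records and publish them once. This saves a factor $1/\varepsilon$ or $1/\varepsilon^2$ in sample complexity.

The resulting exponent is an integer packing number, whereas independent shares give its fractional relaxation. In particular, the partition bound is tight in order for every collusion structure. Throughout, asymptotic notation hides factors that depend on $M$ and the alphabet sizes, and these can be large.

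### 1.2 Related Works

**Secure computation.** On a complete network, all functions can be computed with perfect privacy exactly when no two honest sets are disjoint [7]. This is the case $\nu=1$. For Boolean functions, perfect privacy against half of the agents implies perfect privacy against any coalition [8]. Our results show that differential privacy has a hierarchy of intermediate levels. The link masks that we use are due to Chaum [9].

**Multi-party differential privacy.** Privacy against bounded coalitions was studied in [4, 10]. Two-party lower bounds for inner products appear in [11, 12]. Optimal one-bit protocols were found in [13] for two parties and in [3] for $M-1$ colluders. For sums on trust graphs, [14] gives an upper bound by a fractional covering program and a lower bound by a packing number. We close the analogous gap in the exponent for products.

**Private estimation with vertical partitions.** Componentwise local privacy is analyzed in [15]. Minimax rates for two servers are known for correlation [16] and linear regression [17]. In those works, interaction lets one server aggregate the other's privatized data, and Algorithm 2(a) borrows this step. A two-party information inequality for interactive protocols was proved in [18]. We know of no earlier tight rates for general collusion structures.

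**Product-form ratios.** Consensus on logarithms of local importance ratios also appears in [19]. The hard-core model on disjoint sets is classical [20].

## 2 Private Estimation in Multi-Agent Networks

The agents $[M]=\{1,\dots,M\}$ are the vertices of a connected network with private links. They also share a public board. The data form a table $X$ with $n$ rows, called records. Agent $m$ holds column $m$, whose entries lie in $\mathcal X_m$, and we write $\mathcal X=\prod_m\mathcal X_m$.

A protocol runs in synchronous rounds, with private coins and countable message alphabets. It halts almost surely, at a time determined by the board. Its answer is a function of the board. All agents follow the protocol, and computation and the number of rounds are unrestricted.

A **collusion structure** is a family $\mathcal F$ of subsets of $[M]$, called honest sets. The *outside view* of $H$ consists of the board, the coins of all agents outside $H$, and all messages those agents send or receive.

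**Definition.** A protocol is $(\mathcal F,\varepsilon)$-private if, for every $H\in\mathcal F$, changing one entry held by a member of $H$ changes the probability of any event of the outside view of $H$ by a factor of at most $e^\varepsilon$.

On a complete network with $t$ colluders, $\mathcal F$ consists of all sets of size $M-t$. On a general network, a coalition contributes the connected components left after its removal. This loses nothing. The coalition sees the board and all messages crossing the boundary of a component. By the factorization in Lemma 2, these determine the likelihood ratio of the whole outside view.

A **packing** is a possibly empty family of pairwise disjoint honest sets. For nonempty $A\subseteq[M]$, define
$$\mathcal F_A=\{H\in\mathcal F: H\cap A\neq\emptyset\},\qquad \nu(A)=\max\{|I|: I\subseteq\mathcal F_A\text{ is a packing}\}.$$
For sign-valued entries, let $\chi_A(x)=\prod_{m\in A}x_m$.

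**Independent noise shares.** Suppose agent $m$ multiplies its sign by an independent sign of mean $\lambda^{c_m}$, and only the overall product is revealed. Privacy requires $\sum_{m\in H}c_m\ge1$ for every honest set $H$, and the correlation is $\lambda^{\sum_m c_m}$. With honest sets of size $h$, the best exponent is $M/h$.

For $h\le M/2$, adding shares generated by emulated trusted parties does not improve this exponent. The honest sets for which one such party is secure must pairwise intersect [7]. By the Erdős–Ko–Rado theorem, they form at most an $h/M$ fraction of all honest sets.

## 3 Private Protocols from Local Importance Ratios

### 3.1 Hard-Core Randomized Response

Fix a nonempty family $\mathcal G\subseteq\mathcal F$ and a parameter $z\ge1$. We want to draw a secret packing $I\subseteq\mathcal G$ with
$$\mathbb P(I)=\frac{z^{|I|}}{Z},\qquad Z=\sum_{\text{packings }I\subseteq\mathcal G}z^{|I|}.\tag{1}$$
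Sets in $I$ are called *active*, and their members randomize their signs completely.

This protects every $H\in\mathcal G$. If another active set meets $H$, then some member of $H$ has randomized its sign. Otherwise, $H$ is itself active with probability $z/(1+z)$. The product survives when $I=\emptyset$, which has probability $1/Z$. The degree of $Z$ in $z$ is the size of a largest packing.

To sample (1), each $H\in\mathcal G$ proposes a fair bit $r_H$ known only to its members. With $h=\min_{H\in\mathcal G}|H|$, agent $m$ computes the local ratio
$$\rho_m(r)=\mathbf 1\Big\{\sum_{H\ni m}r_H\le1\Big\}\;z^{\sum_{H\ni m}r_H/|H|\,-\,1/h}\in[0,1],\tag{2}$$
where the sums run over $\mathcal G$. For $I=\{H:r_H=1\}$, these ratios satisfy
$$\prod_{m=1}^M\rho_m(r)=z^{-M/h}\,z^{|I|}\,\mathbf 1\{I\text{ is a packing}\}.\tag{3}$$
Their product is therefore proportional to the importance ratio of (1) against the fair bits.

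> **Algorithm 1: Hard-core randomized response**
>
> **Input:** family $\mathcal G$, parameter $z$, and a private sign $s_m$ for each agent.
>
> 1. Repeat until all agents accept in the same trial:
>    - For each $H\in\mathcal G$, its smallest member draws a fair bit $r_H$ and spreads it along links inside $H$.
>    - Each agent $m$ independently posts "accept" with probability $\rho_m(r)$.
> 2. Agent $m$ draws a private uniform sign $\xi_m$ if it lies in an active set. Otherwise it sets $\xi_m=1$.
> 3. The endpoints of each link $e$ share a fresh uniform sign $w_e$. Agent $m$ posts $y_m=s_m\xi_m\prod_{e\ni m}w_e$.
>
> **Output:** $Y=\prod_m y_m$.

Step 1 does not use the data, so rejected trials cost neither privacy nor records. By (3), the expected number of trials is $2^{|\mathcal G|}z^{M/h}/Z$. This is polynomial in $1/\varepsilon$ for the values of $z$ used below.

To compute $\chi_A(x)$, we set $s_m=x_m$ for $m\in A$ and $s_m=1$ otherwise. A product of local factors in $[-1,1]$ is handled by first rounding each factor to a random sign with that mean.

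### 3.2 Batched Hard-Core Estimation

Suppose the records are i.i.d. from a law $P$ on $\{\pm1\}^M$, and we want $\theta=\mathbb E_P\chi_A$. Write $\nu=\nu(A)$ and assume $\nu\ge2$. Averaging the rescaled outputs of Algorithm 1 gives variance of order $1/(n\varepsilon^{2\nu})$. Aggregating over the batch improves on this.

Call agent $k$ **pivotal** if the members of $\mathcal F_A$ that avoid $k$ contain no packing of size $\nu$. A pivotal agent can collect the products privately. Without one, the agents weight record $i$ by $\nu-|I_i|$, where $I_i$ is its secret packing. This weight is a sum of local terms, and it vanishes on most of the randomized records.

> **Algorithm 2: Batched hard-core estimation**
>
> **(a) With a pivotal agent $k$.** Set $\mathcal G=\{H\in\mathcal F_A:k\notin H\}$ and $z=2/(e^\varepsilon-1)$.
> 1. Run Algorithm 1 independently on each record, except that $k$ withholds $y_k$ and computes $Y_i$ privately.
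> 2. Agent $k$ posts $T=\sum_iY_i+L$, where $\mathbb P(L=l)\propto e^{-\varepsilon|l|/2}$ on $\mathbb Z$.
> 3. Output $\hat\theta=ZT/n$.
>
> **(b) In general.** Set $\mathcal G=\mathcal F_A$ and $z=4/(e^\varepsilon-1)$.
> 1. Run Algorithm 1 independently on each record, with public outputs $Y_i$.
> 2. Let $b_{im}=1$ if $m$ is the smallest member of a set in $I_i$, and $b_{im}=0$ otherwise. Agent $m$ posts $S_m=\sum_iY_ib_{im}+L_m$, where the $L_m$ are independent and $\mathbb P(L_m=l)\propto2^{-|l|}$ on $\mathbb Z$.
> 3. Output $\hat\theta=\frac{Z}{\nu n}\big(\nu\sum_iY_i-\sum_mS_m\big)$.

## 4 Analysis of the Private Protocols

We work under the following assumptions. All proofs are in the appendix.

**Assumption 1.** Every honest set is nonempty and connected in the network. Every agent belongs to some honest set.

**Assumption 2.** The alphabets are finite, and $0<\varepsilon\le1$.

Connectedness holds automatically for the structures derived from coalitions in Section 2. Assumption 2 gives $\varepsilon/3\le\lambda\le\varepsilon/2$. We write $K$ for the number of packings in $\mathcal F$, which does not depend on $\varepsilon$ or $n$.

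### 4.1 Analysis of Algorithm 1

**Theorem 1.** *Let Assumptions 1–2 hold, and consider one record $x\in\{\pm1\}^M$ and a nonempty $A\subseteq[M]$.*

1. *Algorithm 1 with $\mathcal G=\mathcal F_A$ and $z=2/(e^\varepsilon-1)$ is $(\mathcal F,\varepsilon)$-private. For every $x$,*
$$\mathbb E[Y\chi_A(x)]=1/Z\ \ge\ \lambda^{\nu(A)}/K.$$
2. *For every $(\mathcal F,\varepsilon)$-private protocol with output $Y\in[-1,1]$, and uniformly random $x$,*
$$\mathbb E[Y\chi_A(x)]\le\lambda^{\nu(A)}.$$

Thus the optimal correlation is $\Theta(\varepsilon^{\nu(A)})$, both in the worst case and on average. This answers Q1. When the honest sets are the singletons, $Z=\lambda^{-|A|}$ and we recover randomized response.

Theorem 1 extends from products to all simple testing problems. Call a protocol **record-by-record** if it runs an $(\mathcal F,\varepsilon)$-private one-record protocol on each record in turn. Each run uses fresh coins and may be chosen as a function of the earlier boards. This is the analogue of sequential interaction in the local model. Let $P_A$ denote the marginal of $P$ on the attributes in $A$.

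**Proposition 1.** *Let Assumptions 1–2 hold, and let $P\ne Q$ be any laws on $\mathcal X$. The optimal number of records with which a record-by-record protocol distinguishes $P$ from $Q$, with both error probabilities at most $1/3$, is*
$$\Theta(\Delta^{-2}),\qquad \Delta=\max_{A\neq\emptyset}\ \varepsilon^{\nu(A)}\,d_{TV}(P_A,Q_A).$$
*The constants depend only on $M$ and $|\mathcal X|$.*

### 4.2 Analysis of Algorithm 2

We now allow arbitrary interaction across records. Let $R_n$ be the infimum, over all $(\mathcal F,\varepsilon)$-private protocols on $n$ records, of $\sup_P\mathbb E(\hat\theta-\mathbb E_P\chi_A)^2$.

**Theorem 2.** *Let Assumptions 1–2 hold, and let $\nu=\nu(A)\ge2$. For every $n$,*
$$\min\Big\{\frac1{64},\ \frac{1}{1024\,\nu\, n\,\lambda^{2\nu-2}}\Big\}\ \le\ R_n\ \le\ \frac{(M+1)K^2}{n}\Big(\frac4\varepsilon\Big)^{2\nu-1}.\tag{4}$$
*If some agent is pivotal, then also*
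$$R_n\le\frac{9K^2}{n\,\lambda^{2\nu-2}},\tag{5}$$
*and hence $R_n=\Theta\big(\min\{1,\,1/(n\varepsilon^{2\nu-2})\}\big)$.*

The exponent intervals $[2\nu-2,2\nu-1]$ are disjoint for different $\nu$. So a structure with smaller $\nu$ always needs fewer records by an unbounded factor as $\varepsilon\to0$. For threshold collusion, Theorem 2 gives the following rates.

**Proposition 2.** *Consider a complete network with $t$ colluders, where $M/2\le t<M$. Let $\kappa=\lfloor M/(M-t)\rfloor$ and $|A|\ge2$. Then $\nu(A)=\min\{|A|,\kappa\}$. The number of records needed for root mean squared error $\alpha\le1/10$ is*

1. *$\Theta(\alpha^{-2}\varepsilon^{-(2\nu(A)-2)})$, if $|A|\le\kappa$ or $M-t$ divides $M$;*
2. *between $\Omega(\alpha^{-2}\varepsilon^{-(2\kappa-2)})$ and $\mathcal O(\alpha^{-2}\varepsilon^{-(2\kappa-1)})$, otherwise.*

In particular, the exponent stops growing with the order of the statistic once that order reaches $\kappa$, apart from the unresolved factor $1/\varepsilon$.

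## 5 Examples

In these examples $A=[M]$.

**Threshold collusion.** For five agents of which three collude, $Z=1+10z+15z^2$. The optimal correlation has order $\varepsilon^2$, against $\varepsilon^{5/2}$ for independent shares.

The table gives the exponent of $1/\varepsilon$ in the sample complexity for $M=12$. The baseline uses independent shares with one collecting agent, and has exponent $2(M-1)/(M-t)$.

| Colluders $t$ | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| Independent shares | 22/5 | 11/2 | 22/3 | 11 | 22 |
| Algorithm 2 | 3 | 4 | 6 | 10 | 22 |
| Lower bound | 2 | 4 | 6 | 10 | 22 |

**An unbounded improvement.** Take a triangle-free graph with at least one edge. Create one agent for each maximal independent set, on a complete network. For each vertex $u$, let the honest set $H_u$ consist of the agents that contain $u$.

Then $H_u$ and $H_{u'}$ are disjoint exactly when $u$ and $u'$ are adjacent, so $\nu=2$. The exponent for independent shares is the fractional chromatic number of the graph, which can be arbitrarily large [21]. Algorithm 1 has exponent $2$ in every case.

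**Trees.** Suppose the network is a tree with $M\ge3$, and agents are curious but do not collude. Each leaf is an honest set, and each honest set contains a leaf. Hence $\nu$ is the number of leaves and every leaf is pivotal, so Theorem 2 is tight.

## 6 Conclusion

A product of local importance ratios lets a network draw correlated privacy noise even when most agents collude. The resulting protocol attains the partition bound in order for every collusion structure and every network.

We have not closed the factor $1/\varepsilon$ in (4) for structures without a pivotal agent. Our results concern pure differential privacy and agents that follow the protocol. The constant $K$ can be exponential in $M$ or larger, and the best dependence on $M$ remains open.

## References

[1] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

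[2] D. Chaum, C. Crépeau, I. Damgård. Multiparty unconditionally secure protocols. STOC, 1988.

[3] P. Kairouz, S. Oh, P. Viswanath. Differentially private multi-party computation: optimality of non-interactive randomized response. arXiv:1407.1546.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.

[5] E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, D. Song. Privacy-preserving aggregation of time-series data. NDSS, 2011.

[6] Z. Chen, Y. Zhou, R. Chen. Multi-agent off-policy TD learning: finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.

[7] M. Hirt, U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. J. Cryptology, 2000.

[8] B. Chor, E. Kushilevitz. A zero-one law for Boolean privacy. SIAM J. Discrete Math., 1991.

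[9] D. Chaum. The dining cryptographers problem. J. Cryptology, 1988.

[10] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO, 2008.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[12] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. arXiv:2108.07664.

[13] V. Goyal, I. Mironov, O. Pandey, A. Sahai. Accuracy-privacy tradeoffs for two-party differentially private protocols. CRYPTO, 2013.

[14] B. Ghazi, R. Kumar, P. Manurangsi, S. Wang. Differential privacy on trust graphs. ITCS, 2025.

[15] C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. Ann. Statist., 2025.

[16] A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: estimating correlation across privacy barriers. NeurIPS, 2025.

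[17] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[18] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[19] W. Suttle, Z. Yang, K. Zhang, Z. Wang, T. Başar, J. Liu. A multi-agent off-policy actor-critic algorithm for distributed reinforcement learning. IFAC World Congress, 2020.

[20] O. Heilmann, E. Lieb. Theory of monomer-dimer systems. Comm. Math. Phys., 1972.

[21] M. Larsen, J. Propp, D. Ullman. The fractional chromatic number of Mycielski's graphs. J. Graph Theory, 1995.

# Appendix

## A Notations

We write $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product of matrices, and $\langle B,C\rangle=\operatorname{tr}(BC)$ for symmetric $B,C$. We use two standard facts.

- **Schur product theorem.** If $B\succeq B'\succeq0$ and $C\succeq C'\succeq0$, then $B\circ C\succeq B'\circ C'\succeq0$.
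- **Matrix inversion.** On positive definite matrices, $B\mapsto B^{-1}$ is convex and order-reversing for $\preceq$.

Both values of $z$ in our algorithms are at least $1$. If the largest packing in $\mathcal G$ has size $d$, then $Z\le Kz^d$. For $z=2/(e^\varepsilon-1)$ we have $1+z=1/\lambda$. An integer variable with $\mathbb P(L=l)\propto p^{|l|}$ has mean $0$ and variance $2p/(1-p)^2$.

## B Proof of Theorem 1

**Accuracy.** By (3), the accepted packing has law (1). Each mask appears twice in the product, so $Y=\chi_A(x)\prod_m\xi_m$. The product of the $\xi_m$ equals $1$ if $I=\emptyset$ and is uniform otherwise. Hence $\mathbb E[Y\chi_A(x)]=1/Z$. Moreover, $Z\le Kz^{\nu(A)}\le K\lambda^{-\nu(A)}$.

**Privacy.** If $H\notin\mathcal F_A$, the entries of $H$ are never used. So fix $H\in\mathcal G$. Let $\mathcal R$ consist of:

- all coins of the rejected trials;
- the accepted bits $r_{H'}$ for $H'\ne H$;
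- all coins of the agents outside $H$;
- the masks of all links that are not inside $H$.

The law of $\mathcal R$ does not depend on the data. Given the outside inputs, the outside view is a function of $\mathcal R$ and $(y_m)_{m\in H}$.

Let $\sigma=\prod_{m\in H}s_m\xi_m$. By Lemma 1, given $\mathcal R$, $r_H$ and all the $\xi_m$, the vector $(y_m)_{m\in H}$ is uniform subject to one constraint. Its product equals $\sigma$ times the product of the masks on the boundary of $H$. It therefore suffices to bound the likelihood ratio of $\sigma$ given $\mathcal R$.

Call $H$ *blocked* if some active $H'\neq H$ meets it, and *free* otherwise. This is determined by $\mathcal R$.

If $H$ is blocked, then $r_H=0$ and some member of $H$ draws a uniform $\xi_m$. So $\sigma$ is uniform, whatever the inputs are.

If $H$ is free, consider changing $r_H$ from $0$ to $1$. This multiplies $\rho_m$ by $z^{1/|H|}$ for each $m\in H$, and leaves the other ratios unchanged. Hence $\mathbb P(r_H=1\mid\mathcal R)=z/(1+z)$. For $\eta\in\{\pm1\}$,
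$$\mathbb P(\sigma=\eta\mid\mathcal R)=\frac{\mathbf 1\{\eta=\prod_{m\in H}s_m\}+z/2}{1+z}.\tag{6}$$
The likelihood ratio is at most $1+2/z=e^\varepsilon$. This argument applies to any family $\mathcal G$ and any $H\in\mathcal G$.

**Converse.** Write $\nu=\nu(A)$ and take a packing $H_1,\dots,H_\nu$ in $\mathcal F_A$. Let $\tau$ and $a_0,\dots,a_\nu$ be as in Lemma 2, and fix a transcript $\tau$ of positive probability.

For $j\ge1$, choose $m_j\in H_j\cap A$, and pair the inputs of $H_j$ that differ only at $m_j$. The values $a,a'$ of $a_j$ on a pair have ratio at most $e^\varepsilon$, so $|a-a'|\le\lambda(a+a')$. Thus
$$|\mathbb E_x[a_j\chi_{A\cap H_j}]|\le\lambda\,\mathbb E_x[a_j].$$
For $j=0$, the same bound holds with $1$ in place of $\lambda$. Multiplying over the blocks gives
$$\big|\mathbb E_x[\mathbb P(\tau\mid x)\chi_A(x)]\big|\le\lambda^\nu\,\mathbb E_x[\mathbb P(\tau\mid x)].$$
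The output is a function of $\tau$ bounded by $1$. Summing over $\tau$ proves the claim. ∎

## C Proof of Proposition 1

**Upper bound.** Choose $A$ attaining $\Delta$. Some cell $u$ satisfies $|P_A(u)-Q_A(u)|\ge d_{TV}(P_A,Q_A)/|\mathcal X|$.

Agent $m\in A$ sets $s_m=1$ if $x_m=u_m$, and otherwise draws $s_m$ uniformly. The other agents set $s_m=1$. Then $\mathbb E[\prod_ms_m\mid x]=\mathbf 1\{x_A=u\}$.

Run Algorithm 1 on these signs, with the parameters of Theorem 1. Privacy is preserved, since changing an entry only changes the mixture over one input sign. The means of $Y$ under $P$ and $Q$ differ by
$$\frac{|P_A(u)-Q_A(u)|}{Z}\ge\frac{\Delta}{3^MK|\mathcal X|}.$$
By Chebyshev's inequality, $\mathcal O(\Delta^{-2})$ records suffice.

**Lower bound.** Consider one run, and let $g_o(x)$ be the probability that its board is $o$ on record $x$. Every agent lies in an honest set, so $\max g_o\le e^M\min g_o$.

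Let $E_m$ average uniformly over coordinate $m$, and define
$$D_A=\prod_{m\in A}(\mathrm{Id}-E_m)\prod_{m\notin A}E_m.$$
Then $g_o=\sum_AD_Ag_o$, and $D_Ag_o$ depends only on $x_A$.

Fix $A\neq\emptyset$ and a largest packing in $\mathcal F_A$. By Lemma 2, $g_\tau(x):=\mathbb P(\tau\mid x)$ equals $\prod_ja_j$. For $j\ge1$ and $m_j\in H_j\cap A$, privacy gives
$$\|(\mathrm{Id}-E_{m_j})a_j\|_\infty\le(1-e^{-\varepsilon})\|a_j\|_\infty\le\varepsilon\|a_j\|_\infty.$$
The other factors of $D_A$ commute with these and have norm at most $2$. Hence $\|D_Ag_\tau\|_\infty\le2^M\varepsilon^{\nu(A)}\|g_\tau\|_\infty$.

Sum over the transcripts $\tau$ with board $o$, using $\|g_\tau\|_\infty\le\sum_xg_\tau(x)$. This gives
$$\|D_Ag_o\|_\infty\le2^M\varepsilon^{\nu(A)}|\mathcal X|\,e^M\min g_o.$$
With $C=2(4e)^M|\mathcal X|$, it follows that
$$|\mathbb E_Pg_o-\mathbb E_Qg_o|\le\sum_{A\neq\emptyset}2\|D_Ag_o\|_\infty\,d_{TV}(P_A,Q_A)\le C\Delta\,\mathbb E_Qg_o.$$

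So the $\chi^2$ divergence between the two laws of this board is at most $C^2\Delta^2$, and the KL divergence is no larger. The bound holds for every history. By the chain rule, the KL divergence over $n$ runs is at most $nC^2\Delta^2$. A successful test needs total variation at least $1/3$, so Pinsker's inequality gives $nC^2\Delta^2\ge2/9$. ∎

## D Proof of Theorem 2

Entries of a set $H\notin\mathcal F_A$ are never used, so both privacy proofs consider only $H\in\mathcal F_A$.

**Privacy of Algorithm 2(a).** If $k\notin H$, then $H\in\mathcal G$. Changing an entry affects one run, to which Appendix B applies. The final post is computed by an outside agent, so it is post-processing.

Now let $k\in H$. Condition on all coins from Steps 1 and 2 of every run of Algorithm 1, and on the masks of links not inside $H$. By Lemma 1, the posts $(y_m)_{m\in H\setminus\{k\}}$ are uniform, whatever the data are. The values $Y_i$ do not depend on the masks. Changing one entry moves $\sum_iY_i$ by at most $2$, so the likelihood ratio of $T$ is at most $e^\varepsilon$.

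**Risk of Algorithm 2(a).** The $Y_i$ are i.i.d. signs with mean $\theta/Z$. Also $\operatorname{Var}L=1/(2\sinh^2(\varepsilon/4))\le8/\varepsilon^2$. Thus $\hat\theta$ is unbiased and
$$\mathbb E(\hat\theta-\theta)^2\le\frac{Z^2}{n}\Big(1+\frac8{n\varepsilon^2}\Big).$$
Since $k$ is pivotal, $Z\le K\lambda^{-(\nu-1)}$. This proves (5) for $n\ge\varepsilon^{-2}$. For smaller $n$, the right side of (5) exceeds $1$, and the estimate $0$ suffices.

**Privacy of Algorithm 2(b).** Suppose an entry of $H$ in record $i$ changes. Condition on all variables of the other runs, and on the collection $\mathcal R$ of run $i$ from Appendix B. Their joint law is the same for both tables.

As in Appendix B, the posts $(y_m)_{m\in H}$ of run $i$ are equivalent to $\sigma$ together with independent uniform signs. Moreover, $\sigma$ determines $Y_i$. It remains to consider the pair $(\sigma,S)$, where $S=(S_m)_{m\in H}$.

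If $H$ is blocked, then $r_H=0$ and $\sigma$ is uniform. The law of $(\sigma,S)$ then does not depend on the entry.

If $H$ is free, let $q_r(S\mid\eta)$ be the probability of $S$ given $r_H=r$ and $\sigma=\eta$. This is a fixed shift of the noise law and does not depend on the entry. Changing $r_H$ shifts one coordinate of $S$ by $1$, so $q_0\le2q_1$. As in (6),
$$\mathbb P(\sigma=\eta,\,S)=\frac{\mathbf 1\{\eta=\prod_{m\in H}s_m\}\,q_0(S\mid\eta)+(z/2)\,q_1(S\mid\eta)}{1+z}.$$
The likelihood ratio is therefore at most $1+4/z=e^\varepsilon$.

**Risk of Algorithm 2(b).** Since $\sum_mb_{im}=|I_i|$,
$$\hat\theta=\frac Z{\nu n}\Big(\sum_iY_i(\nu-|I_i|)-\sum_mL_m\Big).$$
Given any nonempty $I_i$, the sign $Y_i$ is uniform. Hence $\mathbb E[Y_i(\nu-|I_i|)]=\nu\theta/Z$, and $\hat\theta$ is unbiased. Furthermore,
$$\mathbb E(\nu-|I_i|)^2\le\nu^2\,\mathbb P(|I_i|<\nu)\le\nu^2Kz^{\nu-1}/Z.$$
Using $\operatorname{Var}L_m=4$, $Z\le Kz^\nu$ and $\nu\ge2$, we obtain
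$$\mathbb E(\hat\theta-\theta)^2\le\frac{ZKz^{\nu-1}}n+\frac{4MZ^2}{\nu^2n^2}\le\frac{K^2z^{2\nu-1}}n\Big(1+\frac{Mz}n\Big).$$
As $z\le4/\varepsilon$, this proves the upper bound in (4) for $n\ge z$. For $n<z$, that bound exceeds $1$.

**Lower bound.** Take a packing $H_1,\dots,H_\nu$ in $\mathcal F_A$ and agents $m_j\in H_j\cap A$. Set all other columns to $+1$. For $\theta\in[0,1]$, give the entries of $m_1,\dots,m_\nu$ in each record the law
$$P_\theta(u)=2^{-\nu}\Big(1+\theta\prod_ju_j\Big).$$
Then $\mathbb E\chi_A=\theta$. Fix an event $\mathcal E$ of the board, and let $f(\theta)$ be its probability.

For $\theta\le1/2$ we have $P_\theta=\frac12P_0+\frac12P_{2\theta}$. Generate the records from this mixture, and let $J$ be the set of rows drawn from $P_0$. Differentiating the product measure gives
$$f'(\theta)=2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\in J}\chi_A(X_i)\Big].$$

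Condition on $J$ and on the rows outside $J$. The entries of $m_1,\dots,m_\nu$ in the remaining rows are independent uniform signs. Lemma 4 and the Cauchy–Schwarz inequality then give
$$|f'(\theta)|\le4\sqrt{\nu n}\,\lambda^{\nu-1}.$$

Put $\theta_0=\min\{1/2,\ 1/(8\sqrt{\nu n}\,\lambda^{\nu-1})\}$ and $\mathcal E=\{\hat\theta\ge\theta_0/2\}$. Then $f(\theta_0)-f(0)\le1/2$. So under $P_0$ or under $P_{\theta_0}$, the error is at least $\theta_0/2$ with probability at least $1/4$. Hence $R_n\ge\theta_0^2/16$, which is the lower bound in (4). ∎

## E Proof of Proposition 2

Let $h=M-t$. A packing in $\mathcal F_A$ has at most $\lfloor M/h\rfloor=\kappa$ sets, each containing a different element of $A$. Conversely, any $\min\{|A|,\kappa\}$ elements of $A$ extend to disjoint sets of size $h$. Thus $\nu(A)=\min\{|A|,\kappa\}\ge2$.

If $|A|\le\kappa$, every $k\in A$ is pivotal, because the members of $\mathcal F_A$ avoiding $k$ must meet $A\setminus\{k\}$. If $|A|>\kappa$ and $h$ divides $M$, every agent is pivotal, because $\lfloor(M-1)/h\rfloor=\kappa-1$.

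The rates now follow from Theorem 2, since $\alpha^2<1/64$. ∎

## F Supporting Lemmas

The first two lemmas are standard; see [9] and [3, 11], respectively.

**Lemma 1.** *Let $H$ be connected, and put independent uniform signs $w_e$ on the links inside $H$. Then $\big(\prod_{e\ni m,\,e\subseteq H}w_e\big)_{m\in H}$ is uniform among the sign vectors whose product is $1$.*

*Proof.* The map from the masks to this vector is a group homomorphism, so its value is uniform on its image. Every vector in the image has product $1$. Flipping the masks along a path flips exactly its two endpoints, and these vectors generate all vectors with product $1$. ∎

For the remaining lemmas, fix an $(\mathcal F,\varepsilon)$-private protocol and a packing $H_1,\dots,H_\nu$. Let $H_0$ be the set of remaining agents.

The transcript $\tau$ lists the board and all link messages, except those inside one of $H_1,\dots,H_\nu$. Within each round, order the messages by the sender's block, so that one block speaks at each step. Let $\tau_\ell$ be the first $\ell$ steps, padded with empty messages after the protocol halts.

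**Lemma 2.** *There are nonnegative functions $a_j$ such that*
$$\mathbb P(\tau_\ell\mid X)=\prod_{j=0}^\nu a_j(\tau_\ell,X_{H_j}),$$
*and $a_j$ changes only when block $j$ speaks. Suppose $\tau_\ell$ has positive probability for some table. Then, for $j\ge1$, changing one entry of $X_{H_j}$ changes $a_j$ by a factor of at most $e^\varepsilon$. The same holds for complete transcripts.*

*Proof.* Let $a_j$ be the probability, over the coins of block $j$, that it produces its messages in $\tau_\ell$ when fed the other messages in $\tau_\ell$. The blocks have independent coins, which gives the product.

For $j\ge1$, the prefix $\tau_\ell$ is a function of the outside view of $H_j$. Fix the inputs of the other blocks at values where their factors are positive. The privacy inequality then becomes the stated bound on $a_j$. ∎

Let $v=1-\lambda^2$, and let $\mathbf I$ be the $n\times n$ identity. For a law $p$ on $\{\pm1\}^n$ with mean $\mu$ and covariance $\Sigma$, define
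$$\Phi(p)=4v^2(\Sigma+v\mathbf I)^{-1},\qquad\Lambda(p)=\mathbb E_p[uu^\top]-3v\mathbf I+\Phi(p).$$

**Lemma 3.** *These matrices have the following properties.*

1. *$0\preceq\Phi(p)\preceq4v\mathbf I$ and $\Lambda(p)\succeq\mu\mu^\top$.*
2. *If $p'$ is a random law with mean $p$, then $\mathbb E\Lambda(p')-\Lambda(p)=\mathbb E\Phi(p')-\Phi(p)\succeq0$.*
3. *If flipping one coordinate changes $p$ by a factor of at most $e^\varepsilon$, then $\Lambda(p)_{ii}\le\lambda^2$ for every $i$.*

*Proof.* Item 1 follows from $\Sigma\succeq0$ and the identity
$$\Lambda(p)=\mu\mu^\top+(\Sigma-v\mathbf I)^2(\Sigma+v\mathbf I)^{-1}.$$

For item 2, the second moment is linear in $p$, which gives the equality. Let $\Sigma'$ be the covariance of $p'$. The law of total covariance gives $\mathbb E\Sigma'\preceq\Sigma$. Therefore
$$\mathbb E\big[(\Sigma'+v\mathbf I)^{-1}\big]\succeq(\mathbb E\Sigma'+v\mathbf I)^{-1}\succeq(\Sigma+v\mathbf I)^{-1}.$$

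For item 3, the hypothesis gives $|\mathbb E_p[u_i\mid u_{-i}]|\le\lambda$, so $\operatorname{Var}_p(u_i\mid u_{-i})\ge v$. Every vector $c$ with $c_i=1$ then satisfies $c^\top\Sigma c\ge v$ and $\|c\|^2\ge1$. Hence
$$\frac1{((\Sigma+v\mathbf I)^{-1})_{ii}}=\min_{c:\,c_i=1}c^\top(\Sigma+v\mathbf I)c\ge2v.$$
It follows that $\Lambda(p)_{ii}\le1-3v+2v=\lambda^2$. ∎

**Lemma 4.** *Let $\nu\ge2$ and $m_j\in H_j$. Suppose that in $n$ of the rows, the entries $U_{ij}$ of agents $m_1,\dots,m_\nu$ are independent uniform signs, and that all other entries of the table are fixed. Then*
$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_{i=1}^n\prod_{j=1}^\nu U_{ij}\;\Big|\;\tau\Big]\Big)^2\Big]\le4\nu n\lambda^{2\nu-2}.$$

*Proof.* By Lemma 2, the columns of $U$ are independent given $\tau_\ell$. Let $p_j^\ell$ be the conditional law of column $j$, and let $\mu_j^\ell$ be its mean. Each $p_j^\ell$ is a martingale that moves only when block $j$ speaks. It is proportional to $a_j$, so it satisfies the hypothesis of Lemma 3(3).

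Write $\Lambda_j^\ell=\Lambda(p_j^\ell)$ and $\Phi_j^\ell=\Phi(p_j^\ell)$. Let $B_j^\ell\succeq0$ be the entrywise product of the $\Lambda_k^\ell$ over $k\ne j$. Define
$$\Psi_\ell=\mathbf 1^\top(\Lambda_1^\ell\circ\dots\circ\Lambda_\nu^\ell)\mathbf 1,\qquad\Omega_\ell=\sum_{j=1}^\nu\langle B_j^\ell,\Phi_j^\ell\rangle.$$

By Lemma 3(1) and the Schur product theorem,
$$\Psi_\ell\ge\Big(\sum_i\prod_j(\mu_j^\ell)_i\Big)^2=\Big(\mathbb E\Big[\sum_i\prod_jU_{ij}\;\Big|\;\tau_\ell\Big]\Big)^2.\tag{7}$$
By items 1 and 3 of Lemma 3,
$$0\le\Omega_\ell\le4v\sum_j\operatorname{tr}B_j^\ell\le4v\nu n\lambda^{2\nu-2}.\tag{8}$$

We claim that $\Psi_\ell-\Omega_\ell$ is a supermartingale. A step by block $0$ changes nothing. Suppose block $j\ge1$ speaks at step $\ell+1$. By Lemma 3(2), the matrices $\Lambda_j$ and $\Phi_j$ have the same conditional expected increment $D\succeq0$. The conditional expected increments of the other quantities are as follows.

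- Since $\Psi_\ell=\langle B_j^\ell,\Lambda_j^\ell\rangle$ and $B_j$ does not move, $\Psi$ increases by $\langle B_j^\ell,D\rangle$.
- The $j$-th term of $\Omega$ increases by the same amount.
- For $k\neq j$, the matrix $\Phi_k\succeq0$ does not move. The increment of $B_k$ is an entrywise product of $D$ with positive semidefinite matrices. So the $k$-th term of $\Omega$ does not decrease.

This proves the claim.

Initially each $p_j^0$ is uniform, so $\Lambda_j^0$ is diagonal with entries in $[0,\lambda^2]$. Thus $\Psi_0\le n\lambda^{2\nu}$. With (8), this yields
$$\mathbb E\Psi_\ell\le\Psi_0+\mathbb E\Omega_\ell\le n\lambda^{2\nu-2}(\lambda^2+4\nu v)\le4\nu n\lambda^{2\nu-2}.$$
Combine this with (7) and let $\ell\to\infty$. The martingale convergence theorem and bounded convergence complete the proof. ∎
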